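# Vanishing regularization in the optimization of a fractional differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a box constrained tracking problem for a system of fractional ordinary differential equations of order $\gamma\in(0,1)$, with an injective observation matrix and a box that is not a single point. It is discretized on uniform meshes by the L1 scheme and piecewise constant controls. For a fixed regularization parameter $\mu>0$, the discrete optimal controls are known to converge strongly. We determine how fast $\mu$ may tend to zero with the time step $\tau$. Strong convergence holds for every desired state in $H^s$, $s\ge0$, if and only if $s\ge\gamma$ or $\mu\gtrsim\tau^\kappa$, where $\kappa=\min\{s+\gamma,\,2\gamma(2-\gamma)/(2-s)\}$. For $\mu=0$ we construct a desired state, belonging to $H^s$ for all $s<\gamma$, for which no subsequence converges strongly. Its optimal control sits at the center of the box outside a set of small measure, while the discrete optimal controls become bang-bang.

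## 1.1 Introduction

A quadratic penalty on the control is often added to a tracking problem only to stabilize it, and one would like to remove it as the mesh is refined. Otárola and Salgado [11] proved that, for a fixed penalty and square integrable data, their discretization of a fractional control problem produces strongly convergent controls. In this note we find exactly how far the penalty can be reduced before this conclusion is lost.

The setting is the following. We are given $T>0$, $\gamma\in(0,1)$, a symmetric positive definite matrix $\mathcal A\in\mathbb M^{n\times n}$, a matrix $\mathcal C\in\mathbb M^{m\times n}$, and data $u_0\in\mathbb R^n$, $f\in L^2(0,T;\mathbb R^n)$ and $u_d\in L^2(0,T;\mathbb R^m)$. The *state* $u[z]$ associated with a *control* $z$ solves

$$d_t^\gamma u+\mathcal Au=f+z\quad\text{in }(0,T],\qquad u(0)=u_0,\tag{1.1}$$

where $d_t^\gamma$ is the Caputo derivative. The admissible set $Z_{\rm ad}$ consists of the controls with values in a box $[a,b]\subset\mathbb R^n$. *We assume throughout that $\mathcal C$ is injective and that $a\ne b$.* Writing $\|\cdot\|$ for the norm of $L^2(0,T)$, we let $\check z$ be the solution of the unregularized problem

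$$\min_{z\in Z_{\rm ad}}\ \tfrac12\|\mathcal Cu[z]-u_d\|^2.\tag{1.2}$$

Consider the uniform mesh of size $\tau=T/N$, and let $\Pi$ replace a function by its cell averages. For a piecewise constant control $Z$, let $U[Z]$ be the piecewise constant state given by the L1 scheme; see (1.8). The method of [11], with $\Pi u_d$ as the discrete desired state, computes the minimizer $\check Z^\tau_\mu$ of

$$\mathcal J_\tau(Z)+\frac\mu2\|Z\|^2,\qquad \mathcal J_\tau(Z)=\tfrac12\|\mathcal CU[Z]-\Pi u_d\|^2,\tag{1.3}$$

among piecewise constant $Z\in Z_{\rm ad}$. We allow $\mu\ge0$.

Our results are expressed through the exponent

$$\kappa=\kappa(s)=\min\Big\{s+\gamma,\ \frac{2\gamma(2-\gamma)}{2-s}\Big\},\qquad 0\le s\le\gamma.\tag{1.4}$$

It satisfies $\gamma\le\kappa\le2\gamma$, with $\kappa=2\gamma$ only for $s=\gamma$. It equals the first expression if $s\le2-2\gamma$, and the second if $s\ge 2-2\gamma$. We prove the following.

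1. Let $s\ge0$ and $\mu_N\to0$. Then $\check Z^\tau_{\mu_N}\to\check z$ in $L^2$ for every $u_d\in H^s$ if and only if either $s\ge\gamma$, or $s<\gamma$ and $\liminf\mu_N\tau^{-\kappa}>0$ (Corollary 1). For the square integrable data of [11], the threshold is $\mu\approx\tau^\gamma$.
2. For $\mu=0$ there is a single $u_d\in\bigcap_{s<\gamma}H^s$ for which the discrete optimal controls have no strongly convergent subsequence (Corollary 2). If $f$ is bounded, this $u_d$ is Hölder continuous of every order less than $\gamma$.

The lower bound comes from the memory of the equation. The adjoint state vanishes wherever the control lies inside the box. The truncation error of the L1 scheme, of order $2-\gamma$, adds a nonlocal term to it, and this term pushes the discrete control onto the constraints.

Let us place these results in the literature. For fixed $\mu>0$, convergence was shown in [1, 11]. For subdiffusion equations with more regular data, Jin, Li and Zhou [6] obtained the order $\min\{1/2+\gamma-\epsilon,1\}$, and Wang, Li and Xie [14] obtained first order on graded meshes. Their constants depend on $\mu$. For elliptic and parabolic problems there are estimates that survive the limit $\mu\downarrow0$ [2, 3, 13]. They rely on source conditions, or on bounds for the measure of the set where the adjoint is small, and we assume nothing of this kind. The closest negative result we know is Seidman's example [12] of a divergent least squares projection with exact data. Our example is of a different nature, since attainable desired states lie in $H^\gamma$ and so always give convergence. We are not aware of an earlier necessary and sufficient coupling condition for (1.3).

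Section 1.1.1 fixes notation. Section 1.2 collects the stability and consistency properties of the L1 scheme that we need. Section 1.3 first proves convergence above the threshold and then constructs the counterexamples.

### 1.1.1 Fractional derivatives and integrals

Let $k_\sigma(t)=t_+^{\sigma-1}/\Gamma(\sigma)$, and let $Iv=k_\gamma*v$ be the fractional integral of order $\gamma$. With $\hat v(\xi)=\int ve^{-it\xi}\,dt$, its symbol is $(i\xi)^{-\gamma}$. For $v\in C_c^\infty(0,T)$, the right-sided Caputo derivative is

$$D^*v(t)=\frac{\gamma}{\Gamma(1-\gamma)}\int_0^\infty\frac{v(t)-v(t+y)}{y^{1+\gamma}}\,dy,\tag{1.5}$$

with symbol $(-i\xi)^\gamma$.

Functions on $(0,T)$ are extended by zero unless we say otherwise. The convolution operators without a star have kernels supported in $[0,\infty)$. Their adjoints, marked with a star, look only forward in time. In particular, the values of $I^*v$ on $(0,T)$ do not depend on how $v$ is extended to $t<0$.

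We write $(\cdot,\cdot)$ for the inner product of $L^2(0,T)$ and $\|\cdot\|_{\mathbb R}$ for the norm of $L^2(\mathbb R)$. We set $\Delta_hv=v(\cdot+h)-v$ and $M=\mathcal C^\top\mathcal C$. Hidden constants may depend on the problem, but never on $\tau$, on $\mu$ or on the discrete control.

## 1.2 The state equation

### 1.2.1 Solution representation and regularity

By the Mittag-Leffler representation [11, (1.14)],

$$u[z]=u_0+S(f+z-\mathcal Au_0),\qquad S=I(1-\mathcal AS),\tag{1.6}$$

where $S$ is the convolution with an integrable kernel and has symbol $((i\xi)^\gamma+\mathcal A)^{-1}$. Hence $S$ and $S^*$ map $L^2(0,T)$ into $H^\gamma(0,T)$, and $L^\infty(0,T)$ into $C^{0,\gamma}[0,T]$.

### 1.2.2 Discretization of the state equation

The nodes are $t_j=j\tau$ and the cells are $(t_{j-1},t_j]$. With $\beta_j=(j+1)^{1-\gamma}-j^{1-\gamma}$, define

$$D_\tau v(t)=\sum_{j\ge1}d_j\big(v(t)-v(t-t_j)\big),\qquad d_j=\frac{\beta_{j-1}-\beta_j}{\tau^\gamma\,\Gamma(2-\gamma)}.\tag{1.7}$$

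This operator acts on arbitrary functions and commutes with $\Pi$. Set $I_\tau=D_\tau^{-1}$ and $S_\tau=(D_\tau+\mathcal A)^{-1}$. By [11, (1.29) and (1.36)], the L1 scheme reads

$$U[Z]=u_0+S_\tau(\Pi f+Z-\mathcal Au_0).\tag{1.8}$$

Since $0<d_j\lesssim\tau^{-\gamma}j^{-1-\gamma}$, we have

$$\|D_\tau v\|\lesssim\tau^{-\gamma}\|v\|,\qquad \sum_{j\ge1}d_j\min\{1,t_j\}\lesssim1.\tag{1.9}$$

#### 1.2.2.1 Stability

The monotonicity in the next lemma goes back to Kaluza [7]; for the L1 scheme see [9]. We include a short proof.

**Lemma 1 (discrete kernel).** *We have $I_\tau v=\sum_{j\ge0}\omega_jv(\cdot-t_j)$, where*

$$0\le\omega_j\lesssim\tau^\gamma(j+1)^{\gamma-1},\qquad 0\le\omega_j-\omega_{j+1}\lesssim\tau^\gamma(j+1)^{\gamma-2}.$$

*The kernel of $S_\tau$ is summable. Moreover, $|S_\tau v|\le I_\tau|v|$ and $|S_\tau^*v|\le I_\tau^*|v|$.*

*Proof.* For $\lambda\ge0$, the kernel $\omega^\lambda$ of $(D_\tau+\lambda)^{-1}$ satisfies

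$$\Big(\lambda+\sum_{l\ge1}d_l\Big)\omega_j^\lambda=\delta_{j0}+\sum_{l=1}^jd_l\,\omega^\lambda_{j-l}.$$

Thus $0\le\omega^\lambda_j\le\omega_j$, and $\omega^\lambda$ is summable if $\lambda>0$. Diagonalizing $\mathcal A$ gives the claims about $S_\tau$.

Since $x^{-\gamma}$ is completely monotone, $\beta_j=(1-\gamma)\int_j^{j+1}x^{-\gamma}dx$ is the $j$th moment of a probability measure on $[0,1]$. Hence $\beta_j=\langle W^je,e\rangle$ for a unit vector $e$ and a self-adjoint operator $0\le W\le1$. Let $W'$ be the compression of $W$ to $e^\perp$, and let $e'$ be the projection of $We$ onto $e^\perp$. The Schur complement formula gives

$$\Big(\sum_{j\ge0}\beta_j\zeta^j\Big)^{-1}=1-\beta_1\zeta-\zeta^2\langle(1-\zeta W')^{-1}e',e'\rangle=:1-\sum_{j\ge1}c_j\zeta^j,$$

so that $c_1>0$ and $c_2\ge c_3\ge\dots\ge0$.

The generating function of $D_\tau$ is $(1-\zeta)\sum\beta_j\zeta^j/(\tau^\gamma\Gamma(2-\gamma))$. Therefore

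$$\omega_{j-1}-\omega_j=\Gamma(2-\gamma)\tau^\gamma c_j\ge0,\qquad (j+1)^{1-\gamma}\omega_j\le\sum_{l=0}^j\beta_l\,\omega_{j-l}=\Gamma(2-\gamma)\tau^\gamma.$$

Finally, the monotonicity of $c_j$ yields $\frac j2(\omega_{j-1}-\omega_j)\le\omega_{\lfloor j/2\rfloor}$ for $j\ge2$. ∎

**Lemma 2 (discrete smoothing).** *Let $Y$ be piecewise constant with $|Y|\le1$, and set $v=S_\tau Y$ and $H=S_\tau^*Mv$ on $(0,T]$. Then $|v(t_j)-v(t_l)|\lesssim|t_j-t_l|^\gamma$. If $B\subset(0,T)$ is an interval of length $\ell$ at distance at least $\ell^{1-\gamma}$ from $T$, then at the nodes of $B$ the function $H$ differs from an affine function by $O(\ell^{2\gamma})$.*

*Proof.* Let $h=t_j$ and put $\omega_l=0$ for $l<0$. Then

$$\Delta_hI_\tau^*g(t)=\sum_{l\ge0}(\omega_{l-j}-\omega_l)\,g(t+t_l),\qquad \sum_{l\ge0}|\omega_{l-j}-\omega_l|=2\sum_{l<j}\omega_l\lesssim h^\gamma,\tag{1.10}$$

and similarly for $I_\tau$. By Lemma 1, $v$ and $H$ are bounded. Since $v=I_\tau(Y-\mathcal Av)$ and $H=I_\tau^*G$ with $G=Mv-\mathcal AH$, the Hölder estimate follows for $v$, $H$ and $G$.

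Let $t$ and $t+2h$ be nodes of $B$, and apply (1.10) to $g=\Delta_hG$. We have $|g|\lesssim h^\gamma$, except at the $j$ nodes in $(T-h,T]$, where $|g|\lesssim1$. For the corresponding indices $t_{l-j}\ge\ell^{1-\gamma}$, so Lemma 1 bounds their total contribution by a multiple of $h^2\ell^{-(1-\gamma)(2-\gamma)}\lesssim\ell^{2\gamma}$. Thus $|\Delta_h^2H(t)|\lesssim\ell^{2\gamma}$.

Subtract from $H$ its affine interpolant at the first and last nodes of $B$, and consider a node where the remainder has maximal modulus. The second difference that is centered there and reaches the nearer end has at least that modulus. This proves the claim. ∎

#### 1.2.2.2 Consistency

The symbol of $D_\tau$ is $\tau^{-\gamma}\delta(\tau\xi)$, where, by [8, (30) and (35)],

$$\delta(\xi)=4\sin^2(\xi/2)\sum_{l\in\mathbb Z}\frac{(i(\xi+2\pi l))^\gamma}{(\xi+2\pi l)^2}.$$

Every term of the sum has positive real part, and the sum over $l\neq0$ is smooth near $\xi=0$. As $\delta$ is also bounded, we obtain

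$$\operatorname{Re}\delta(\xi)\gtrsim|\xi|^\gamma\quad(|\xi|\le\pi),\qquad |\delta(\xi)-(i\xi)^\gamma-c_\gamma\xi^2|\lesssim|\xi|^{2+\gamma}\quad(\xi\in\mathbb R).\tag{1.11}$$

Here $c_\gamma=2\cos(\pi\gamma/2)\sum_{l\ge1}(2\pi l)^{\gamma-2}>0$ is the known error constant of the L1 formula [4].

We measure consistency through the operator $K_\tau=1-D_\tau I$.

**Lemma 3 (consistency).** *Let $g\in L^1(\mathbb R)\cap L^2(\mathbb R)$ vanish for $t<0$. Then*

$$\|K_\tau g\|\lesssim\big\|\min\{1,|\tau\xi|\}^{2-\gamma}\hat g\big\|_{\mathbb R},\qquad \|S_\tau\Pi K_\tau g\|\lesssim\tau^\gamma\big\|\min\{1,|\tau\xi|\}^{2-2\gamma}\hat g\big\|_{\mathbb R}.\tag{1.12}$$

*The same bounds hold for $K_\tau^*g$ and $S_\tau^*\Pi K_\tau^*g$ if $g$ vanishes for $t>T$ instead.*

*Proof.* The support condition allows us to work on the whole line. The symbol of $K_\tau$ is $1-\delta(\tau\xi)(i\tau\xi)^{-\gamma}$, so the first bound follows from (1.11) and the boundedness of $\delta$.

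Split $K_\tau g=g_1+g_2$ into the frequencies $|\xi|\le\pi/\tau$ and $|\xi|>\pi/\tau$. By (1.11),

$$\|S_\tau\Pi g_1\|_{\mathbb R}\le\|S_\tau g_1\|_{\mathbb R}\lesssim\||\xi|^{-\gamma}\hat g_1\|_{\mathbb R}.$$

Write $g_2=\dot G$ with $\|G\|_{\mathbb R}\lesssim\tau\|g_2\|_{\mathbb R}$, and let $\bar G$ equal $G(t_{j-1})$ on $(t_{j-1},t_j]$. Then $\Pi g_2=\tau^{-1}\Delta_\tau\bar G$ and $\|\bar G\|_{\mathbb R}\lesssim\tau\|g_2\|_{\mathbb R}$. The symbol of $S_\tau\Delta_\tau$ is $2\pi/\tau$-periodic and, by (1.11), of size $O(\tau^\gamma)$. Hence $\|S_\tau\Pi g_2\|_{\mathbb R}\lesssim\tau^\gamma\|g_2\|_{\mathbb R}$, and the second bound follows. Reversing time gives the adjoint statements. ∎

**Lemma 4 (consistency near a jump).** *Let $\gamma_0=\min\{\gamma,1-\gamma\}$. For $t\in(0,T)$ and $g\in L^2(0,T)$,*

$$|K_\tau^*1_{(0,T)}(t)|\lesssim\Big(1+\frac{T-t}\tau\Big)^{-1-\gamma_0},\qquad \|\Pi K_\tau^*g\|_{L^1(0,T)}\lesssim\|\Delta_\tau g\|_{L^1(0,T)}.$$

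*Proof.* We reverse time and scale to $\tau=1$. Definition (1.7) says that $D_\tau v=(\Pi k_{1-\gamma}*v)'$. Since $k_{1-\gamma}*k_\gamma=1$ on $(0,\infty)$,

$$K_\tau g=(\psi*g)',\qquad \psi=k_\gamma*\varepsilon,\qquad \varepsilon=k_{1-\gamma}-\Pi k_{1-\gamma}.$$

The function $\psi$ is bounded on $[0,4]$. Let $t>4$. As $\varepsilon$ has mean zero on each cell, a cell $(j,j+1]$ with $j+2\le t$ contributes $O((j+1)^{-1-\gamma}(t-j)^{\gamma-2})$ to $\psi(t)$. The rest of the integral lies in $(t-2,t)$ and is $O(t^{-1-\gamma})$. Summing gives $|\psi(t)|\lesssim(1+t)^{-1-\gamma_0}$, which is the first claim.

The average of $K_\tau g$ over $(j-1,j]$ equals $(\psi*(g-g(\cdot-1)))(j)$. Summing its modulus over $j$ gives the second claim. ∎

The next lemma is a lower bound for the consistency error. Define

$$R_\tau=S_\tau^*\Pi(D^*+\mathcal A),$$

which maps a solution of the adjoint equation to its discrete counterpart. Fix $\phi\in C_c^\infty(-1,0)$ with $\phi\ge0$ and $\int\phi=1$. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^n$, and denote second divided differences by $[y_1,y_2,y_3]$.

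**Lemma 5 (the tail of a bump).** *There are $\epsilon_0,c_*>0$ with the following property. Let $\tau\le h$, $L\ge2$ and $\ell=Lh\le x\le T$, assume that*

$$L^5\big((\tau/h)^\gamma+h^\gamma\big)\le\epsilon_0,\tag{1.13}$$

*and set $\varphi(t)=\phi((t-x)/h)$. Then $R_\tau(\varphi\mathbf 1)$ vanishes on the cells contained in $[x,T]$. If $y_1,y_2,y_3\in[x-\ell+\tau,x-h]$ are nodes at mutual distance at least $h$, then every component of $[y_1,y_2,y_3]R_\tau(\varphi\mathbf 1)$ is at least*

$$c_*(\tau/h)^{2-\gamma}L^{\gamma-5}h^{-2}.$$

*Proof.* The first claim holds because $D^*$ and $S_\tau^*$ look only forward in time. Set $\alpha=(\tau/h)^{2-\gamma}$, $q=c_\gamma\tau^{2-\gamma}I^*\ddot\varphi$ and $E=R_\tau(\varphi\mathbf 1)-\Pi(\varphi+q)\mathbf 1$. Then

$$(D_\tau^*+\mathcal A)E=\Pi\Big[\big((D^*-D_\tau^*)\varphi-c_\gamma\tau^{2-\gamma}\ddot\varphi\big)\mathbf 1+c_\gamma\tau^{2-\gamma}(K_\tau^*\ddot\varphi)\mathbf 1-q\,\mathcal A\mathbf 1\Big].$$

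By (1.11) and Fourier inversion, the three terms are bounded in the maximum norm by multiples of $\alpha h^{-\gamma}(\tau/h)^\gamma$, $\alpha^2h^{-\gamma}$ and $\alpha$, respectively. They vanish for $t\ge x$, and $\alpha\le(\tau/h)^\gamma$. Lemma 1 therefore gives

$$|E|\lesssim\alpha L^\gamma\big((\tau/h)^\gamma+h^\gamma\big)\le\epsilon_0\,\alpha L^{\gamma-5}\quad\text{on }(x-\ell,x).$$

Hence $|[y_1,y_2,y_3]E|\lesssim\epsilon_0\alpha L^{\gamma-5}h^{-2}$.

On $[x-\ell,x-h]$ we have $\varphi=0$ and, integrating by parts,

$$\ddot q(t)=c_\gamma\tau^{2-\gamma}\int k_\gamma^{(4)}(y-t)\varphi(y)\,dy\gtrsim\tau^{2-\gamma}h\,\ell^{\gamma-5}=\alpha L^{\gamma-5}h^{-2}.$$

At the nodes, $\Pi q$ coincides with the moving average $\tau^{-1}\int_{t-\tau}^tq$, whose second derivative obeys the same lower bound on $[x-\ell+\tau,x-h]$. It remains to take $\epsilon_0$ small. ∎

*Remark 1 (memory).* For $\gamma=1$ we would have $I^*\ddot\varphi=-\dot\varphi$, which vanishes outside the support of $\varphi$. The tail $q$ exists only because the order is fractional.

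## 1.3 The optimization problem

### 1.3.1 Existence, uniqueness and optimality conditions

The operators $\mathcal CS$ and $\mathcal CS_\tau$ are injective, and $Z_{\rm ad}$ is closed, bounded and convex. Hence (1.2) and (1.3) have unique solutions for all $\mu\ge0$. By convexity, $z\in Z_{\rm ad}$ solves (1.2) if and only if its adjoint state $p=S^*\mathcal C^\top(\mathcal Cu[z]-u_d)$ satisfies, for a.e. $t$,

$$p_\nu(t)\,(\zeta_\nu-z_\nu(t))\ge0\qquad\forall\zeta\in[a,b],\quad \nu=1,\dots,n.\tag{1.14}$$

We say that the component $\nu$ of a discrete control $Z$ is *free* at $t$ if $a_\nu<Z_\nu(t)<b_\nu$. Differentiating (1.3) shows that $Z=\check Z_\mu^\tau$ satisfies

$$P_\nu+\mu Z_\nu=0\ \text{ wherever $Z_\nu$ is free},\qquad P=S_\tau^*\mathcal C^\top(\mathcal CU[Z]-\Pi u_d).\tag{1.15}$$

### 1.3.2 Convergence

As in [5, 11], we compare the discrete optimum with the projection $\Pi\check z$. The point is to quantify how nearly optimal this projection is.

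**Proposition 1 (near optimality of the projection).** *Let $u_d\in H^s(0,T;\mathbb R^m)$ with $0\le s\le\gamma$. There is $c>0$ such that, uniformly over piecewise constant $Z\in Z_{\rm ad}$,*

$$\mathcal J_\tau(Z)-\mathcal J_\tau(\Pi\check z)\ge c\,\|S_\tau(Z-\Pi\check z)\|^2-o(\tau^\kappa).$$

*Proof.* Write $z=\check z$, $u=u[z]$, $Y=Z-\Pi z$ and $v=S_\tau Y$, and let $p$ be the adjoint state. Note that $|Y|\le|b-a|$. Call a term *negligible* if its modulus is at most $o(\tau^\kappa)+o(\tau^{\kappa/2})\|v\|$, uniformly in $Z$.

We shall repeatedly use a consequence of dominated convergence. If $g\in H^\sigma(\mathbb R)$, $0\le\Theta(x)\lesssim x^\sigma$ on $(0,\infty)$, and $\Theta(x)=o(x^\sigma)$ as $x\downarrow0$, then

$$\|\Theta(h|\xi|)\hat g\|_{\mathbb R}=o(h^\sigma),\qquad h\downarrow0.\tag{1.16}$$

1\. *Expansion of the cost.* By (1.6), we have $u-u_0=Ig$ and $p=I^*w$, where

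$$g=f+z-\mathcal Au\in L^2(0,T),\qquad w=\mathcal C^\top(\mathcal Cu-u_d)-\mathcal Ap\in H^s(0,T).$$

The definition of $K_\tau$ then gives

$$U[\Pi z]-\Pi u=S_\tau\Pi K_\tau g,\qquad \mathcal C^\top(\mathcal Cu-u_d)=(D_\tau^*+\mathcal A)p+K_\tau^*w.$$

Since $v$ is piecewise constant, it follows that

$$\begin{aligned}\mathcal J_\tau(Z)-\mathcal J_\tau(\Pi z)={}&\tfrac12\|\mathcal Cv\|^2+(Z-z,p)\\&+(Mv,S_\tau\Pi K_\tau g)+(z-\Pi z,p)+(v,K_\tau^*w).\end{aligned}\tag{1.17}$$

By (1.14),

$$(Z-z,p)=\sum_\nu\int_0^T|p_\nu|\,|Z_\nu-z_\nu|\,dt.\tag{1.18}$$

We will bound the second line of (1.17) in modulus by (1.18) plus negligible terms. The proposition then follows from the injectivity of $\mathcal C$ and Young's inequality. The first term of that line is negligible, because (1.12) and (1.16) with $\sigma=0$ give $\|S_\tau\Pi K_\tau g\|=o(\tau^\gamma)$.

2\. *Splitting at the final time.* We claim that $w=w^0+w^1$ on $(0,\infty)$, where both parts vanish for $t>T$, $w^0\in H^s(\mathbb R)$ has compact support, and

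$$\|\Delta_hw^1\|_{L^1(0,T)}\lesssim h^{1-\epsilon}\quad\text{for every }\epsilon\in(0,1).\tag{1.19}$$

Recall [10, Chapter 1, Section 11] that extension by zero across $T$ preserves $H^s$ in the following cases: always if $s<1/2$; for functions vanishing at $T$ if $1/2<s<1$; and for functions in $(T-t)^{1/2}L^2$ if $s=1/2$. To the left of $0$ we use any compactly supported $H^s$ extension of $w^0$. We may thus take $w^1=0$ if $s<1/2$, and $w^1=w(T)1_{(0,T)}$ if $s>1/2$.

If $s=1/2$, let $d=T-t$ and $w^1(t)=\int_0^1w(T-\theta d)\,d\theta$. By Minkowski's inequality $w^1\in H^{1/2}(0,T)$, and by Jensen's inequality

$$\int_0^T\frac{|w^0|^2}{d}\,dt\le\int_0^T\!\!\int_t^T\frac{|w(t)-w(t')|^2}{|t-t'|^2}\,dt'dt<\infty.$$

So $w^0$ can be extended as required. Since $\dot w^1=-w^0/d$, the Cauchy–Schwarz inequality gives $\int_0^Td^\epsilon|\dot w^1|\,dt<\infty$. Hence $|w^1|\lesssim d^{-\epsilon}$, and (1.19) follows.

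3\. *The term $(z-\Pi z,p)$.* This is the sum, over all cells, of the double integrals

$$\frac1{2\tau}\iint(z(t)-z(t'))\cdot(p(t)-p(t'))\,dt\,dt'.$$

By (1.14) the integrand is nonpositive for almost all $t,t'\in(0,T)$. Enlarging the domain of integration, we get

$$|(z-\Pi z,p)|\le\frac1\tau\int_0^\tau\Big|\int_0^{T-h}\Delta_hz\cdot\Delta_hp\,dt\Big|\,dh.$$

In the inner integral, move the difference from the bounded function $z$ onto $\Delta_hp$. The two boundary terms are controlled by integrals of $|\Delta_hp|$ over intervals of length $h$. Since $p=0$ for $t>T$, telescoping bounds each of them by $\|\Delta_h^2p\|_{L^1(0,T)}$. The inner integral is therefore $O(\|\Delta_h^2p\|_{L^1(0,T)})$.

Now (1.16), with $\Theta(x)=x^{-\gamma}\min\{1,x\}^2$, gives $\|\Delta_h^2I^*w^0\|=o(h^{s+\gamma})$. The kernel of $\Delta_hI^*$ has $L^1$ norm $O(h^\gamma)$, so (1.19) gives $\|\Delta_h^2I^*w^1\|_{L^1(0,T)}\lesssim h^{1+\gamma-\epsilon}$. Thus $(z-\Pi z,p)=o(\tau^{s+\gamma})$, which is negligible.

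4\. *The term $(v,K_\tau^*w^0)$.* If $s<2-2\gamma$, then (1.12) and (1.16) yield

$$|(v,K_\tau^*w^0)|=|(Y,S_\tau^*\Pi K_\tau^*w^0)|=o(\tau^{s+\gamma}).$$

Let $s\ge2-2\gamma$, and put $\ell=\tau^{\kappa/(2\gamma)}$, so that $\tau^{2-\gamma}=\ell^{2-s}$. Split $w^0=w_{\rm lo}+w_{\rm hi}$ with $\hat w_{\rm lo}=(1-i\ell\xi)^{-2}\hat w^0$. This filter has its kernel in $t\le0$, so both parts vanish for $t>T$. Apply (1.12), and then (1.16) with $\Theta(x)=x^{2-\gamma}(1+x)^{-2}$ and $\Theta(x)=x^{2-2\gamma}\min\{1,x\}$, respectively. We find

$$\|K_\tau^*w_{\rm lo}\|=(\tau/\ell)^{2-\gamma}o(\ell^s)=o(\tau^{\kappa/2}),\qquad \|S_\tau^*\Pi K_\tau^*w_{\rm hi}\|=\tau^\gamma(\tau/\ell)^{2-2\gamma}o(\ell^s)=o(\tau^\kappa).$$

Pairing the first with $v$ and the second with $Y$ shows that the term is negligible.

5\. *The term $(v,K_\tau^*w^1)$ for $s=1/2$.* By Lemma 2, $\|v\|_{L^\infty}\lesssim\ell^\gamma+\ell^{-1/2}\|v\|$ whenever $\tau\le\ell\le T$. Choose $\ell=\tau^{1/(1+\gamma)}$. Lemma 4 and (1.19) give

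$$|(v,K_\tau^*w^1)|\lesssim\tau^{1-\epsilon}\|v\|_{L^\infty}\lesssim\tau^{-\epsilon}\big(\tau^\theta+\tau^{\theta/2}\|v\|\big),\qquad\theta=\frac{1+2\gamma}{1+\gamma}.$$

As $\theta>\gamma+1/2\ge\kappa$, this is negligible for small $\epsilon$.

6\. *The term $(v,K_\tau^*w^1)$ for $s>1/2$.* Here $\gamma>1/2$ and $w$ is continuous on $[0,T]$, so that

$$p(t)=\big(w(T)+o(1)\big)\frac{(T-t)^\gamma}{\Gamma(1+\gamma)},\qquad t\uparrow T.$$

Hence there is $r>0$ such that, whenever $w_\nu(T)\ne0$, we have $|p_\nu|\gtrsim(T-t)^\gamma$ on $(T-3r,T)$, and $z_\nu$ is constant there by (1.14). Let $\chi$ be Lipschitz with $0\le\chi\le1$, equal to $1$ for $t>T-r$ and to $0$ for $t<T-2r$.

Set $\rho=K_\tau^*w^1$ and $e=I_\tau^*\rho$. Both are scalar functions times $w(T)$. Lemmas 1 and 4 give $|e|\lesssim\tau(T-t+\tau)^{\gamma-1}$ and

$$\|e\|_{L^\infty}\lesssim\tau^\gamma,\qquad\|e\|+\|(1-\chi)\rho\|\lesssim\tau.$$

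Since $\rho=D_\tau^*e$ and $D_\tau v=Y-\mathcal Av$,

$$(v,\rho)=\big(v,\,(1-\chi)\rho+[\chi,D_\tau^*]e-\chi\mathcal Ae\big)+(Y,\chi e).$$

By (1.9), the commutator $[\chi,D_\tau^*]$ is uniformly bounded on $L^2$. The first term is thus $O(\tau\|v\|)$, which is negligible.

Only components with $w_\nu(T)\ne0$ enter the second term. For these, and for $\tau<r$, we have $Y_\nu=Z_\nu-z_\nu$ on the support of $\chi$. Moreover $|e_\nu|\le|p_\nu|$ there, except on an interval of length $O(\tau)$. By (1.18),

$$|(Y,\chi e)|\le(Z-z,p)+O(\tau^{1+\gamma}).$$

Since $1+\gamma>\kappa$, the proof is complete. ∎

**Theorem 1 (convergence).** *Let $u_d\in H^s(0,T;\mathbb R^m)$ with $s\ge0$, and let $0\le\mu_N\to0$. Then $\check Z^\tau_{\mu_N}\rightharpoonup\check z$ in $L^2(0,T;\mathbb R^n)$. The convergence is strong if $s\ge\gamma$, or if $s<\gamma$ and $\liminf\mu_N\tau^{-\kappa}>0$.*

*Proof.* We may assume $s\le\gamma$. Let $Y=\check Z^\tau_{\mu_N}-\Pi\check z$ and $v=S_\tau Y$. Discrete optimality and Proposition 1 give

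$$c\|v\|^2+\frac{\mu_N}2\|Y\|^2\le o(\tau^\kappa)-\mu_N(Y,\check z).$$

In particular $v\to0$. For $\varphi\in C_c^\infty(0,T)$, (1.9) implies $(Y,\varphi)=(v,(D_\tau^*+\mathcal A)\varphi)\to0$. As $Y$ is bounded, $Y\rightharpoonup0$, and weak convergence follows from $\Pi\check z\to\check z$.

By (1.9) we also have $\|Y\|\lesssim\tau^{-\gamma}\|v\|$, so that

$$(\tau^{2\gamma}+\mu_N)\|Y\|^2=o(\tau^\kappa+\mu_N).$$

Under either hypothesis $\tau^\kappa\lesssim\tau^{2\gamma}+\mu_N$, and therefore $Y\to0$ strongly. ∎

### 1.3.3 Failure of convergence

Let $\mathcal F(\tau,\mu)$ be the set of times at which $\check Z^\tau_\mu$ is not a vertex of $[a,b]$, that is, at which some component is free.

**Theorem 2 (spurious bang-bang controls).** *Let $0\le s<\gamma$, $\epsilon>0$ and $z_*\in Z_{\rm ad}$. Let $\tau_j>0$ and $\bar\mu_j\ge0$ satisfy*

$$\tau_j+\bar\mu_j\tau_j^{-\kappa}\lesssim\varrho^{\,j}\quad\text{for some }\varrho\in(0,1).\tag{1.20}$$

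*Then there is $u_d\in H^s(0,T;\mathbb R^m)$ such that $\check z=z_*$ outside a set of measure less than $\epsilon$, while*

$$\lim_{j\to\infty}\ \sup\big\{|\mathcal F(\tau,\mu)|:\ \tau=T/N\in[\tau_j/2,\tau_j],\ 0\le\mu\le\bar\mu_j\big\}=0.$$

*If $f$ is bounded, then also $u_d\in C^{0,s}[0,T]$. If all $\bar\mu_j$ vanish, the same $u_d$ serves for every $s<\gamma$.*

*Proof.* We prescribe the adjoint state as a sum of sparse bumps. Their amplitudes are random, which prevents their tails from cancelling on any of the meshes.

1\. *Parameters.* Set $L_j=j^2$, $\eta_j=\max\{\bar\mu_j,L_j^{12}\tau_j^{2\gamma}\}$ and

$$h_j=\begin{cases}L_j^{6/\gamma}\tau_j,&s\le2-2\gamma,\\ \eta_j^{1/(2\gamma)},&s>2-2\gamma,\end{cases}\qquad \ell_j=L_jh_j,\qquad A_j=L_j^{10}\eta_j\Big(\frac{h_j}{\tau_j}\Big)^{2-\gamma}.$$

In both cases,

$$(\tau_j/h_j)^\gamma\le L_j^{-6},\qquad h_j^{2\gamma}\le\eta_j.\tag{1.21}$$

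By (1.20) and $\kappa<2\gamma$, the numbers $\eta_j\tau_j^{-\kappa}$ decay at least geometrically. As $\kappa\ge\gamma$, for large $j$ we have $h_j\le\tau_j^{1/2}$ and $\ell_j\le\tau_j^{1/3}$. In particular, (1.13) holds for $h=h_j$, $L=L_j$ and all $\tau\le\tau_j$.

A direct computation using (1.4) gives

$$A_jh_j^{-s-\gamma}=\begin{cases}L_j^{10+6(2-2\gamma-s)/\gamma}\,\eta_j\tau_j^{-\kappa},&s\le2-2\gamma,\\ L_j^{10}\,(\eta_j\tau_j^{-\kappa})^{(2-s)/(2\gamma)},&s>2-2\gamma.\end{cases}$$

Consequently,

$$\sum_jA_jh_j^{-s-\gamma}<\infty.\tag{1.22}$$

If all $\bar\mu_j$ vanish, the two definitions of $h_j$ agree, and the construction below does not depend on $s$.

2\. *The desired state.* Let $Q_j=\lfloor T/\ell_j\rfloor$, and let $X_{j,i}$ be independent random variables, uniformly distributed in $[1,2]$. Choose $j_0\ge2$ with $\sum_{j\ge j_0}T/L_j<\epsilon$, and define

$$p=\sum_{j\ge j_0}p_j,\qquad p_j(t)=A_j\sum_{i=1}^{Q_j}X_{j,i}\,\phi\Big(\frac{t-i\ell_j}{h_j}\Big)\mathbf 1.$$

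The set $G=\{p\ne0\}$ does not depend on the $X_{j,i}$, and $|G|\le\sum_{j\ge j_0} Q_jh_j<\epsilon$.

For $l\le2$, the derivative of order $l$ of $p_j$ is $O(A_jh_j^{-l})$. By (1.5), the function $r_j=(D^*+\mathcal A)p_j$ thus satisfies $|r_j|+h_j|\dot r_j|\lesssim A_jh_j^{-\gamma}$. Interpolation and (1.22) show that $r=\sum r_j$ converges in $H^s$ and in $C^{0,s}$. Moreover $p=S^*r$.

Let $z=a$ on $G$ and $z=z_*$ elsewhere, and set

$$u_d=\mathcal Cu[z]-\mathcal CM^{-1}r.$$

By Section 1.2.1, $u_d$ has the stated regularity. The adjoint state of $z$ is $S^*r=p$, and (1.14) holds. Hence $\check z=z$.

3\. *A constraint on free nodes.* Fix a large $j$ and a mesh with $\tau\in[\tau_j/2,\tau_j]$, and drop the index $j$ from the parameters. Let $\mu\le\bar\mu_j$ and $Z=\check Z_\mu^\tau$. The discrete adjoint in (1.15) splits as

$$P=S_\tau^*MS_\tau Z+V,\qquad V=S_\tau^*M\big(U[0]-\Pi u[z]\big)+\sum_{l\ge j_0}R_\tau p_l.$$

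The function $V$ does not depend on $Z$ or $\mu$, and its first term is not random.

Consider the blocks $B_i=((i-1)\ell,i\ell)$, $1\le i\le Q$. A *test triple* of $B_i$ is an ordered triple of nodes in $[(i-1)\ell+\tau,i\ell-h]$ at mutual distance at least $h$.

Suppose that $B_i$ lies at distance at least $\ell^{1-\gamma}$ from $T$, and that $Z_\nu$ is free at the three nodes of a test triple. By (1.15) and Lemma 2, at these nodes $V_\nu$ is within $O(\mu+\ell^{2\gamma})$ of an affine function. In view of (1.21),

$$|[y_1,y_2,y_3]V_\nu|\le C_*L^{2\gamma}\eta h^{-2},\tag{1.23}$$

where $C_*$ depends only on $\gamma$, $T$, $\mathcal A$, $\mathcal C$ and the box.

Call a block *bad* if, for some $\nu$, at least $(h/\tau)^3$ of its test triples satisfy (1.23). This notion involves $V$ only.

Let $B_i$ be a block that is not bad, at distance at least $\ell^{1-\gamma}$ from $T$. Then each component of $Z$ is free at fewer than $7h/\tau$ nodes of $[(i-1)\ell+\tau,i\ell-h]$. Indeed, at most $3h/\tau$ nodes lie within distance $h$ of a given one, so $7h/\tau$ free nodes would provide at least $28(h/\tau)^3$ test triples satisfying (1.23). The cells ending at the nodes of that interval cover $B_i$ up to a set of measure $3h$. Therefore

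$$|\mathcal F(\tau,\mu)\cap B_i|\le10nh.\tag{1.24}$$

4\. *Bad blocks are rare.* Condition on all amplitudes $X_{l,i}$ with $l\ne j$. By the first claim of Lemma 5, whether $B_i$ is bad depends only on the $X_{j,i'}$ with $i'\ge i$.

Condition also on those with $i'>i$. For a given test triple of $B_i$, the divided difference in (1.23) is an affine function of $X_{j,i}$. By Lemma 5, its slope is at least

$$c_*A(\tau/h)^{2-\gamma}L^{\gamma-5}h^{-2}\ge\frac{c_*}4L^{5+\gamma}\eta h^{-2}.$$

Hence (1.23) has conditional probability $O(L^{-4})$. There are at most $L^3(h/\tau)^3$ test triples. By Markov's inequality, $B_i$ is bad with conditional probability at most $C/L$.

Revealing the amplitudes from right to left, we see that any $l$ prescribed blocks are all bad with probability at most $(C/L)^l$. Put $\theta=(\log L)^{-1/2}$. For large $j$, the probability that more than $\theta Q$ blocks are bad is at most

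$$2^Q(C/L)^{\theta Q}\le e^{-Q}.$$

5\. *Conclusion.* At most $2T/\tau_j$ meshes have $\tau\in[\tau_j/2,\tau_j]$, and $Q_j\gtrsim\tau_j^{-1/3}$ for large $j$. By (1.20), the probabilities of Step 4 are summable over all $j$ and all these meshes.

The Borel–Cantelli lemma thus provides a choice of amplitudes for which, for all large $j$ and all such meshes, at most $\theta_jQ_j$ blocks are bad. For this choice, (1.24) yields

$$|\mathcal F(\tau,\mu)|\le\theta_jT+\ell_j^{1-\gamma}+\ell_j+\frac{10nT}{L_j}\qquad\text{for all }0\le\mu\le\bar\mu_j.$$

The right hand side tends to zero. ∎

We now take $z_*=(a+b)/2$ and $\epsilon=T/2$. Every vertex of the box is at distance $|b-a|/2$ from $z_*$. The desired state of Theorem 2 therefore satisfies

$$\|\check Z_\mu^\tau-\check z\|^2\ge\frac{|b-a|^2}4\Big(\frac T2-|\mathcal F(\tau,\mu)|\Big).\tag{1.25}$$

**Corollary 1 (sharp coupling).** *Let $\mathcal C$ be injective, $a\ne b$, $s\ge0$ and $0\le\mu_N\to0$. With $\tau=T/N$, the following are equivalent:*

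1. *$\check Z^\tau_{\mu_N}\to\check z$ in $L^2(0,T;\mathbb R^n)$ for every $u_d\in H^s(0,T;\mathbb R^m)$.*
2. *Either $s\ge\gamma$, or $s<\gamma$ and $\liminf_{N\to\infty}\mu_N\tau^{-\kappa(s)}>0$.*

*Proof.* The second statement implies the first by Theorem 1. If the second fails, we can choose $N_j$ so that $\tau_j=T/N_j$ and $\bar\mu_j=\mu_{N_j}$ satisfy (1.20). Theorem 2 and (1.25) then contradict the first. ∎

**Corollary 2 (no convergent subsequence).** *Let $\mathcal C$ be injective, $a\ne b$, $0\le s<\gamma$ and $\kappa'>\kappa(s)$. There is $u_d\in H^s(0,T;\mathbb R^m)$ such that*

$$\liminf_{N\to\infty}\ \inf_{0\le\mu\le\tau^{\kappa'}}\|\check Z^\tau_\mu-\check z\|>0.$$

*There is also $u_d\in\bigcap_{s<\gamma}H^s(0,T;\mathbb R^m)$ for which no subsequence of $\{\check Z_0^\tau\}$ converges strongly. If $f$ is bounded, this desired state is Hölder continuous of every order less than $\gamma$.*

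*Proof.* Apply Theorem 2 with $\tau_j=2^{-j}$, taking $\bar\mu_j=\tau_j^{\kappa'}$ for the first claim and $\bar\mu_j=0$ for the second. Every small time step lies in one of the intervals $[\tau_j/2,\tau_j]$, so (1.25) keeps the discrete controls away from $\check z$ for all large $N$. By the weak convergence in Theorem 1, no other strong limit is possible. ∎

*Remark 2 (scope).* These results concern the L1 scheme on uniform meshes with cell averaged data. We make no claim about other schemes or about noninjective $\mathcal C$.
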